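# THE PRICE OF UNIVERSAL CONSISTENCY FOR MULTIVARIATE DELTA SEQUENCE DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

We ask whether a linear density estimate on $R^d$ can be both universally consistent and rate optimal over a class defined by uniform bounds on finitely many partial derivatives. This is possible exactly when the bounds on mixed derivatives do not improve the minimax exponent. When they do, every linear estimate attaining that exponent in mean integrated square error over a cube is asymptotically biased for some continuous density, and diverges almost everywhere on the cube for a generic density. For all but countably many exponents, the least Lebesgue constant compatible with the exponent is the value of a variational problem, which we solve for dominating mixed smoothness in the plane and estimate in higher dimensions. With the same exceptions, this value gives the exact asymptotic minimax risk at a point, over all estimates, under a uniform misspecification that decays at a polynomial rate slower than the minimax rate.

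*Key words and phrases:* Density estimation, delta sequences, mixed smoothness, Lebesgue constants, almost everywhere divergence, misspecification.

**1. Introduction.** Kernel, histogram and orthogonal series estimates of a density $f$ on $R^d$ all have the delta sequence form

$$\hat f_n(x)=\frac1n\sum_{j=1}^n\delta_n(x,X_j),\tag{1.1}$$

where the $X_j$ are independent with density $f$ (Walter and Blum (1979)). Susarla and Walter (1981) wanted such estimates to be consistent whatever $f$ may be, and worked mainly with nonnegative $\delta_n$. They gave two faster, signed examples but left the general theory aside, objecting that speed is paid for by an asymptotic bias at some continuous density. For the usual smoothness classes the objection is met by integrable kernels of high order (see Devroye (1992)). We show that in several dimensions there are natural classes for which no choice of $\delta_n$ meets it, and we compute the loss.

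Let $\mathcal M$ be a finite set of multi-indices which contains the unit vectors $e_i$, and contains $\beta$ whenever $0\le\beta\le\alpha\in\mathcal M$. Put $\|g\|_{\mathcal M}=\max_{\alpha\in\mathcal M}\|\partial^\alpha g\|_\infty$, fix $L>0$, and let $W$ be the class of continuous densities with $\|f\|_{\mathcal M}\le L$. Let $r_i=\max_{\alpha\in\mathcal M}\alpha_i$. We call $\mathcal M$ *mixed* if $\sum_i\alpha_i/r_i>1$ for some $\alpha\in\mathcal M$. The isotropic and anisotropic classes are not mixed. The set $\{0,\dots,r\}^d$, $d\ge2$, of dominating mixed smoothness is mixed, and its minimax exponent does not depend on $d$. Our results are these.

(a) If $\mathcal M$ is mixed, an estimate (1.1) which is asymptotically unbiased for all continuous densities, or almost everywhere consistent for all densities, misses the minimax integrated square error over $W$ by a power of $n$. If $\mathcal M$ is not mixed, there is no loss (Theorem 5.2).

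(b) For all but countably many $\theta$, the infimum of the Lebesgue constants compatible with the rate $n^{-2/(2+\theta)}$ is the number $\Lambda(\theta)$ of Definition 2.1 (Corollary 4.1). For example, let $\mathcal M=\{0,\dots,r\}^2$ and let $k\ge1$ be an integer. With Lebesgue constant at most $\lambda\in(2k-1,2k+1)$, the best mean square error has exact order $n^{-2r/(2r+1+1/k)}$.

(c) Suppose $f$ is only known to be uniformly within $\varepsilon=n^{-1/(2+\theta)}$ of the ball $\|g\|_{\mathcal M}\le L$, where $\varepsilon$ is polynomially larger than the minimax error and $\Lambda$ is continuous at $\theta$. Then the minimax root mean square error at a point, over all estimates, is $(1+\Lambda(\theta)+o(1))\varepsilon$ (Theorem 6.1).

Section 2 studies $\Lambda$, and Section 3 turns the variational problem and its dual into kernels and test functions. Sections 4, 5 and 6 prove (b), (a) and (c). Comparisons with earlier work follow the results.

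Throughout, inequalities between vectors are coordinatewise, $u\vee v$ is the coordinatewise maximum, $\mathbf 1=(1,\dots,1)$, and $|u|=\sum u_i$ for $u\ge0$. We write $\|\mu\|$ for total variation, and put $I=[-1,1]^d$ and $U=[-3,3]^d$. A *linear estimate* is any estimate (1.1) with $\delta_n$ bounded and measurable. Its Lebesgue constant and its risk are

$$\ell_n=\sup_{x\in I}\int|\delta_n(x,y)|\,dy,\qquad R_n=\sup_{f\in W}\int E_f(\hat f_n(x)-f(x))^2\,\tau(dx),$$

where $\tau$ is a fixed probability measure on $I$. A point mass gives the pointwise risk, and the uniform distribution gives the integrated risk. Constants $C$ do not depend on $n$ or on the parameter $h$.

**2. Combinations of scales.** Let

$$\psi(v)=\max_{\alpha\in\mathcal M}\alpha\cdot v,\qquad A=\{v\ge0:\psi(v)\le1\},\qquad\theta_*=\max_{v\in A}|v|.$$

The points of $A$ describe the bumps of height $h$ and sides $h^{v_i}$ that the smoothness bound permits. A product kernel with bandwidths $h^{u_i}$ resolves those with $v\le u$, at a variance of order $h^{-|u|}/n$. With $\rho=(1/r_1,\dots,1/r_d)$ we have $A\subset[0,\rho]$, and $\mathcal M$ is mixed if and only if $\rho\notin A$, that is, $\theta_*<|\rho|$.

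DEFINITION 2.1. A *scheme of order* $\theta>0$ is a finitely supported signed measure $\mu$ on $\{u>0:|u|\le\theta\}$ such that

$$\mu\{u:u\ge v\}=1\quad\text{for all }v\in A.\tag{2.1}$$

Let $\Lambda(\theta)$ be the infimum of $\|\mu\|$ over such schemes ($\infty$ if there are none).

DEFINITION 2.2. A *certificate of order* $\theta$ is a finitely supported signed measure $\nu$ on $A$ such that $|\nu[0,u]|\le1$ whenever $u\ge0$ and $|u|<\theta$. Let $\Lambda^*(\theta)$ be the supremum of $\nu(A)$ over such certificates.

LEMMA 2.1. *Let $0<\theta<\theta'$. Then $\Lambda^*(\theta')\le\Lambda(\theta)$ and $\Lambda(\theta')\le\Lambda^*(\theta)$. Moreover $\Lambda(\theta')\le\|\mu\|$ for every finite signed measure $\mu$ on $\{u\ge0:|u|\le\theta\}$ satisfying (2.1).*

PROOF. By (2.1) and Fubini's theorem,

$$\nu(A)=\int\nu[0,u]\,\mu(du).\tag{2.2}$$

Hence $\Lambda^*(\theta')\le\|\mu\|$ for every $\mu$ as in the last assertion. This proves the first inequality. The last assertion follows by applying the second inequality at an intermediate order.

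For the second inequality, let $\Gamma=\eta\{0,1,\dots\}^d$ with $d\eta<\theta'-\theta$. Minimize $\|\mu\|$ over measures on $\{u\in\Gamma:|u|<\theta\}$ that satisfy (2.1) for $v\in A\cap\Gamma$. The dual of this finite linear program maximizes $\nu(A)$ over measures on $A\cap\Gamma$ with $|\nu[0,u]|\le1$ for $u\in\Gamma$, $|u|<\theta$. Such a $\nu$ is a certificate of order $\theta$, since $\nu[0,u]$ is unchanged when $u$ is rounded down to $\Gamma$. Thus, if $\Lambda^*(\theta)<\infty$, there is a feasible $\mu$ with $\|\mu\|\le\Lambda^*(\theta)$.

For $v\in A$ and $u\in\Gamma$, the relation $u+\eta\mathbf 1\ge v$ is equivalent to $u\ge w$, where $w_i=\eta(\lceil v_i/\eta\rceil-1)_+$, and $w\in A\cap\Gamma$. So the translate of $\mu$ by $\eta\mathbf 1$ is a scheme of order $\theta'$. ∎

PROPOSITION 2.1. *We have $\Lambda(|\rho|)=1$, and $\Lambda(\theta)<\infty$ for $\theta>\theta_*$. If $\mathcal M$ is mixed then, after a permutation of the coordinates, there are for each $k\ge2$ a number $\theta_k>\theta_*$ and points $v^1,\dots,v^k\in A$ such that $v_1^a$ increases with $a$, the other coordinates of $v^a$ do not increase with $a$, and*

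$$|v^a\vee v^b|\ge\theta_k\quad(a\ne b).\tag{2.3}$$

*Consequently $\Lambda^*(\theta_k)\ge k$, and $\Lambda(\theta)\to\infty$ as $\theta\downarrow\theta_*$.*

PROOF. Every scheme has total mass 1, and the unit mass at $\rho$ is a scheme. If $\theta>\theta_*$, compactness gives finitely many boxes $[0,u]$ with $u>0$, $|u|\le\theta$ which cover $A$. Inclusion and exclusion expresses the indicator of their union as a combination of indicators of boxes of the same kind. The coefficients form a scheme.

Let $\mathcal M$ be mixed, and take $v^*\in A$ with $|v^*|=\theta_*$. Since $v^*\ne\rho$, we may assume $p=\rho_1-v_1^*>0$. As $\rho_1e_1\in A$, we have $q=\theta_*-v_1^*\ge p$. The points $v(t)=(1-t)v^*+t\rho_1e_1$, $0\le t\le 1$, lie in $A$, and

$$|v(s)\vee v(t)|=\theta_*+tp-sq\qquad(s<t).$$

Take $t_a=(p/2q)^{k-a}$, $v^a=v(t_a)$ and $\theta_k=\theta_*+t_1p/2$. Then (2.3) holds, so the unit masses at the $v^a$ form a certificate of order $\theta_k$. ∎

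EXAMPLE 2.1. (*Dominating mixed smoothness.*) For $\mathcal M=\{0,\dots,r\}^d$, $d\ge2$, we have $A=\{v\ge0:|v|\le1/r\}$ and $\theta_*=1/r$. Writing $\theta=D/r$, the rate $n^{-2/(2+\theta)}$ becomes $n^{-2r/(2r+D)}$, so $D$ is an effective dimension. By scaling, $\Lambda_d(D)=\Lambda(D/r)$ does not depend on $r$.

PROPOSITION 2.2. *Let $D>1$, and let $T_{d-1}$ be the Chebyshev polynomial.*

(i) $\Lambda_2(D)=2\lceil1/(D-1)\rceil-1$. *For $d=2$ and integers $k\ge1$, also* $\Lambda^*((1+1/k)/r)\ge2k+1$.

(ii) $\Lambda_d(D)\le T_{d-1}\big(\frac{D+1}{D-1}\big)$, *and for fixed $d$,* $\Lambda_d(1+\epsilon)\sim\frac12(4/\epsilon)^{d-1}$ *as* $\epsilon\downarrow0$.

(iii) $2^{d/(4D)}\le\Lambda_d(D)\le2^{9d/D}$ *for* $2\le D\le d/2$.

PROOF. We take $r=1$.

(i) Put mass $1$ at $u^i=(i,k+1-i)/k$ for $1\le i\le k$, and mass $-1$ at $(i,k-i)/k$ for $1\le i<k$. For $v\in A$, the $i$ with $u^i\ge v$ form a nonempty interval. The $i$th negative atom dominates $v$ exactly when both $i$ and $i+1$ belong to this interval. So we have a scheme of order $1+1/k$ and norm $2k-1$.

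Next put mass $2$ at $(i,k-i)/k$ for $0\le i\le k$, and mass $-1$ at the origin. A point with $|u|<1+1/k$ dominates at most one positive atom, so this is a certificate with $\nu(A)=2k+1$. Lemma 2.1 completes the proof of (i).

(ii) Let $\mu_m$ be uniform on $\{u\ge0:|u|=m\}$, $1\le m\le D$. For $v\in A$,

$$\mu_m\{u\ge v\}=(1-|v|/m)^{d-1}.$$

This is a polynomial of degree at most $d-1$ in $z=1/m$, with value 1 at $z=0$. Extrapolate to $0$ from the $d$ extreme points $z_j$ of the Chebyshev polynomial of $[1/D,1]$. The Lagrange weights $c_j$ alternate in sign, so $\sum|c_j|=T_{d-1}((D+1)/(D-1))$. The measure $\sum c_j\mu_{1/z_j}$ satisfies (2.1). Lemma 2.1 and continuity in $D$ give the upper bound, which is asymptotic to $2^{2d-3}\epsilon^{1-d}$ at $D=1+\epsilon$.

For the lower bound write $v=(v',v_d)$ and fix $\eta>0$. Let $0\le\zeta\le1$ be smooth, with compact support in $\{v'>0:|v'|<1\}$. Let $p$ be smooth, with $p(t)=T_{d-1}(2t-1)$ for $t\ge0$, $p=0$ for $t\le-1$, and $|p|\le1+\eta$ for $t\le1$. For small $\epsilon$, the function $g(v)=\zeta(v')p((|v|-1)/\epsilon)$ vanishes near the boundary of the orthant. Thus for a scheme $\mu$ of order $1+\epsilon$,

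$$\int g\,d\mu=\int_{v\ge0}F(v)\,\partial_1\cdots\partial_dg(v)\,dv,\qquad F(v)=\mu\{u\ge v\}.$$

On $A$ we have $F=1$. Integrating first in $v_d$ shows that $A$ contributes $\epsilon^{1-d}p^{(d-1)}(0)\int\zeta+O(\epsilon^{2-d})$.

On the strip $1<|v|\le1+\epsilon$ we have $\partial_1\cdots\partial_dg=O(\epsilon^{1-d})$, because $p^{(d)}=0$ on $[0,1]$. Each atom dominates a part of the strip of volume at most $\epsilon^d$, so the strip contributes $O(\epsilon\|\mu\|)$. Beyond the strip $F=0$. Hence

$$(1+\eta+O(\epsilon))\|\mu\|\ge\epsilon^{1-d}(d-1)!\,2^{2d-3}\textstyle\int\zeta-O(\epsilon^{2-d}).$$

Let $\epsilon\to0$, and then $\eta\to0$ and $\int\zeta\to1/(d-1)!$.

(iii) Let $q=\lfloor d/(2D)\rfloor\ge d/(4D)$. Let $\nu$ be the law of $q^{-1}$ times the indicator vector of a uniformly chosen $q$-subset of $\{1,\dots,d\}$. If $|u|\le D$, then $u$ has at most $Dq\le d/2$ coordinates as large as $1/q$, so $\nu[0,u]\le2^{-q}$. Now (2.2) gives $\|\mu\|\ge2^q$.

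For the upper bound let $k=\lceil2d/D\rceil\le d$. For an integer $0\le m\le d$, let $Z$ be uniform on the nonnegative integer vectors with $|Z|=m$. Let $\mu_m$ now denote the law of $(Z+\mathbf 1)/k$, which is carried by $|u|\le D$. For $v\in A$, the event $(Z+\mathbf 1)/k\ge v$ has the form $Z\ge w$, with $w\ge0$ an integer vector and $t=|w|\le k-1$. Therefore

$$\mu_m\{u\ge v\}=\prod_{i=0}^{t-1}\frac{m-i}{m+d-1-i}.$$

Multiplied by $Q(m)=\prod_{i=0}^{k-2}(m+d-1-i)$, this becomes a monic polynomial of degree $k-1$ in $m$. Taking its $(k-1)$st difference with step $s=\lfloor d/(k-1)\rfloor$ shows that

$$\mu=\frac1{(k-1)!\,s^{k-1}}\sum_{j=0}^{k-1}(-1)^{k-1-j}\binom{k-1}{j}Q(js)\,\mu_{js}$$

is a scheme. Since $0<Q(js)\le(2d)^{k-1}$ and $(k-1)s\ge d/2$, its norm is at most $(8e)^{k-1}\le2^{9d/D}$. ∎

REMARK 2.1. Signed combinations of product rules go back to Smolyak (1963), and the scheme in (i) is his formula on a coarse mesh. The use of polynomial extrapolation in problems of inclusion and exclusion is familiar from Linial and Nisan (1990).

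**3. Kernels and test functions.** We now convert schemes into delta sequences, and certificates into functions on which every delta sequence can be tested.

LEMMA 3.1. *Let $\mu=\{\mu_u\}$ be a scheme of order $\theta$, and let $\lambda>\|\mu\|$. There is $K\in C_0^\infty(R)$ such that, for $0<h\le1$,*

$$K_h(y)=\sum_u\mu_u\prod_{i=1}^dh^{-u_i}K(y_i/h^{u_i})$$

*satisfies $\int K_h=1$, $\|K_h\|_1\le\lambda$, $\|K_h\|_\infty\le Ch^{-\theta}$ and $\|K_h*g-g\|_\infty\le Ch\|g\|_{\mathcal M}$.*

PROOF. Let $r=\max r_i$ and let $K_0\in C_0^\infty(R)$ be a density. Let $c_j$ be the Lagrange weights for extrapolation to $0$ from nodes $0<s_0<\dots<s_r$. Then $K=\sum c_js_j^{-1}K_0(\cdot/s_j)$ has integral 1 and vanishing moments of orders $1,\dots,r$. As $s_0\to0$ we have $\sum|c_j|\to1$, so we can arrange that $\|K\|_1^d\|\mu\|\le\lambda$. Only the last assertion remains.

Let $t_1<\dots<t_N$ be the coordinates that occur in the atoms of $\mu$, and put $t_0=0$. For $1\le a\le N$ let $S_a$ be convolution with $h^{-t_a}K(\cdot/h^{t_a})$. Put $S_0=0$, let $S_{N+1}$ be the identity, and set $\Delta_a=S_{a+1}-S_a$. For $\mathbf a\in\{0,\dots,N\}^d$ let $\Delta_{\mathbf a}=\bigotimes_i\Delta_{a_i}$ and $t_{\mathbf a}=(t_{a_1},\dots,t_{a_d})$. Telescoping gives

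$$g-K_h*g=\sum_{\mathbf a}\big(1-\mu\{u>t_{\mathbf a}\}\big)\Delta_{\mathbf a}g.$$

If $\psi(t_{\mathbf a})<1$, the coefficient vanishes by (2.1) applied to $t_{\mathbf a}+\eta\mathbf 1$ with $\eta$ small.

Otherwise choose $\alpha\in\mathcal M$ with $\alpha\cdot t_{\mathbf a}\ge1$, and with $\alpha_i=0$ whenever $a_i=0$. By Taylor's formula, $\Delta_{a_i}$ is the composition of $h^{\alpha_it_{a_i}}\partial_i^{\alpha_i}$ with convolution by a measure of total variation at most $C$. Hence $\|\Delta_{\mathbf a}g\|_\infty\le Ch\|\partial^\alpha g\|_\infty$. ∎

LEMMA 3.2. *Let $\nu=\{\nu_v\}$ be a certificate of order $\theta$, and put $w(\xi)=\sum_{\alpha\in\mathcal M}|\xi^\alpha|$. For $0<h\le1$ there is a smooth real function $G_h$, supported in $I$, such that*

(i) $G_h(0)=\nu(A)$ *and* $\|G_h\|_\infty\le C$;

(ii) $|G_h|\le1$ *outside a set of measure at most* $Ch^\theta$;

(iii) $G_h(y)=\int\hat G_h(\xi)e^{i\xi\cdot y}d\xi$ *with* $\int|\hat G_h|w\le C/h$. *In particular* $\|G_h\|_{\mathcal M}\le C/h$.

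PROOF. Let $\phi$ be smooth, even and nonincreasing on $[0,\infty)$, equal to 1 near 0 and to 0 off $[-1,1]$. Put

$$G_h(y)=\sum_v\nu_v\prod_i\phi(y_i/h^{v_i}).$$

Then (i) is clear, and (iii) follows by scaling, because $\alpha\cdot v\le1$ on $A$.

For (ii), let $Z_i$ be independent with $P(Z_i\ge z)=\phi(z)$ for $z\ge0$. Then $G_h(y)=E\,\nu(V)$, where $V$ is the set of atoms $v$ with $|y_i|\le Z_ih^{v_i}$ for all $i$. If $V$ is not empty, let $u$ be its coordinatewise maximum. Then $|y_i|\le Z_ih^{u_i}$ for all $i$, and $V$ consists exactly of the atoms in $[0,u]$. So $|\nu(V)|\le1$ unless $|u|\ge\theta$. In that case $y$ lies in the box $\prod[-h^{u_i},h^{u_i}]$, of volume at most $2^dh^\theta$. Only finitely many $u$ can occur. ∎

**4. Rates of convergence for a given Lebesgue constant.** Write $\delta_ng(x)=\int\delta_n(x,y)g(y)\,dy$ and $e_\xi(y)=e^{i\xi\cdot y}$, and let $\|\cdot\|_\tau$ be the norm of $L^2(\tau)$. Fix a smooth $\chi$ supported in $U$, with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]^d$. Fix also a density $f_0\in C_0^\infty$ with $\|f_0\|_{\mathcal M}\le L/2$ which equals a constant $c_0>0$ on $U$; one is obtained by dilation. The next lemma contains all that we use about an estimate with small risk.

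LEMMA 4.1. *For every linear estimate and every smooth, possibly complex, $g$ supported in $U$,*

$$\|\delta_ng-g\|_\tau\le CR_n^{1/2}\|g\|_{\mathcal M},\tag{4.1}$$

$$\int\!\!\int_U\delta_n(x,y)^2\,dy\,\tau(dx)\le C(1+nR_n).\tag{4.2}$$

PROOF. By linearity we may assume that $g$ is real and that $\|g\|_{\mathcal M}$ is a small constant depending on $L$, $c_0$ and $d$. Then $f=(1-\int g)f_0+g$ belongs to $W$. The biases at $f$ and at $f_0$ both have norm at most $R_n^{1/2}$, and (4.1) follows by subtraction. For (4.2), observe that under $f_0$,

$$c_0\int_U\delta_n(x,y)^2dy\le n\operatorname{Var}\hat f_n(x)+(E\hat f_n(x))^2\le(n+2)E(\hat f_n(x)-c_0)^2+2c_0^2.\quad∎$$

THEOREM 4.1. *Let $\theta>0$.*

(i) *If $\lambda>\Lambda(\theta)$, there is a linear estimate with $\ell_n\le\lambda$ whose mean square error is $O(n^{-2/(2+\theta)})$, uniformly in $x$ and in $f\in W$. For every density, this estimate is mean square consistent at every continuity point and almost everywhere.*

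(ii) *If $\lambda<\Lambda^*(\theta)$, then every linear estimate with $\int_U|\delta_n(x,y)|\,dy\le\lambda$ for all $n$ and $\tau$-almost all $x$ satisfies*

$$\liminf_{n\to\infty} n^{2/(2+\theta)}R_n>0.$$

PROOF. Let $h=n^{-1/(2+\theta)}$, so that $nh^\theta=h^{-2}$.

(i) Take $\delta_n(x,y)=K_h(x-y)$ from Lemma 3.1. On $W$ the bias is $O(h)$, and the variance is at most $L\|K_h\|_\infty\|K_h\|_1/n=O(h^2)$.

For an arbitrary density, both bias and variance tend to 0 at every $x$ for which

$$\int|K_h(x-y)|\,|f(y)-f(x)|\,dy\to0.$$

This holds at continuity points, since the atoms $u$ of the scheme have positive coordinates. It also holds almost everywhere. Indeed, for each atom the boxes $\prod[-Ch^{u_i},Ch^{u_i}]$ are the balls of a quasi-metric for which Lebesgue measure is doubling, so Lebesgue's differentiation theorem applies (Stein (1993), Chapter I).

(ii) Take a certificate with $\nu(A)>\lambda$, and put

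$$B(x)=G_h(0)-\int\delta_n(x,y)G_h(y-x)\,dy.$$

For $x\in I$ we have $G_h(\cdot-x)=\chi\,G_h(\cdot-x)$. Therefore

$$B(x)=\int\hat G_h(\xi)e^{-i\xi\cdot x}\big[\chi e_\xi-\delta_n(\chi e_\xi)\big](x)\,d\xi.$$

Leibniz's rule gives $\|\chi e_\xi\|_{\mathcal M}\le Cw(\xi)$. By Minkowski's inequality, (4.1) and Lemma 3.2(iii), $\|B\|_\tau\le CR_n^{1/2}/h$.

On the other hand, Lemma 3.2(i), (ii) and the Schwarz inequality give, for $\tau$-almost all $x$,

$$B(x)\ge\nu(A)-\lambda-Ch^{\theta/2}\Big(\int_U\delta_n(x,y)^2dy\Big)^{1/2}.$$

Integrating and using (4.2), we obtain

$$0<\nu(A)-\lambda\le C\big(R_n^{1/2}/h+h^{\theta/2}\big).$$

Hence $\liminf R_n/h^2>0$. ∎

COROLLARY 4.1. *Let $\lambda(\theta)$ be the infimum of the $\lambda$ for which some linear estimate has $\ell_n\le\lambda$ and $R_n=O(n^{-2/(2+\theta)})$. Then $\Lambda(\theta+)\le\lambda(\theta)\le\Lambda(\theta)$. Thus $\lambda(\theta)=\Lambda(\theta)$ for all but countably many $\theta$.*

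PROOF. The upper bound is Theorem 4.1(i). If $\lambda<\Lambda(\theta+)$, Lemma 2.1 gives $\theta'>\theta$ with $\lambda<\Lambda^*(\theta')$, and Theorem 4.1(ii) applies at $\theta'$. Finally, $\Lambda$ is monotone. ∎

Combining these results with Proposition 2.2 gives the following.

COROLLARY 4.2. *Let $\mathcal M=\{0,\dots,r\}^d$, $d\ge2$.*

(i) *If $d=2$ and $2k-1<\lambda<2k+1$ for an integer $k\ge1$, the smallest risk of a linear estimate with $\ell_n\le\lambda$ has exact order $n^{-2r/(2r+1+1/k)}$.*

(ii) *For fixed $d$, $\lambda((1+\epsilon)/r)\sim\frac12(4/\epsilon)^{d-1}$ as $\epsilon\downarrow0$.*

(iii) *If $2\le D<d/2$, then $2^{d/(4D)}\le\lambda(D/r)\le2^{9d/D}$.*

In particular, reducing the effective dimension from $d$ to a fixed $D$ requires a Lebesgue constant exponential in $d$.

REMARK 4.1. Letting $\theta\downarrow\theta_*$ slowly in Theorem 4.1(i) gives linear estimates with $R_n\le n^{-2/(2+\theta_*)+o(1)}$. No estimate has pointwise or integrated risk of smaller order than $n^{-2/(2+\theta_*)}$. This follows from the standard two-point and Assouad arguments (Tsybakov (2009), Chapter 2), using bumps of height $ch$ and sides $h^{v_i}$, where $v\in A$ and $|v|=\theta_*$. So $\theta_*$ determines the minimax exponent. Nearly dimension-free rates under mixed smoothness are known; see Neumann (2000). Unlike the situation in Donoho, Johnstone, Kerkyacharian and Picard (1996), linearity by itself costs nothing in the exponent here.

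REMARK 4.2. The closest earlier result known to us is that the de la Vallée Poussin kernels of the hyperbolic cross of size $N$ have $L^1$ norms growing like $(\log N)^{d-1}$; see Dũng, Temlyakov and Ullrich (2018). That result concerns kernels whose spectrum lies in a cross comparable to the one reproduced. Theorem 4.1 allows arbitrary $\delta_n$ and a polynomial excess of variance, and identifies the constant attached to each exponent.

Theorem 3.2 of Cleanthous, Georgiadis and Porcu (2019) asserts, for $L^p$ versions of Example 2.1 with $d=2$, the rate corresponding to $D=1$ for a single integrable kernel. This conflicts with Theorem 4.1(ii), whose proof uses only smooth densities with a common compact support. The reason appears to be that their moment conditions do not annihilate the partial remainder terms in their expansion (2.4).

**5. Divergence of rate optimal estimates.** Unbounded Lebesgue constants do not by themselves exclude almost everywhere consistency, so a further argument is needed. We show that a rate optimal delta sequence must act on suitable random products as a triangular truncation. Let $\mathcal D$ be the complete metric space of densities supported in $U$, with the $L^1$ distance.

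THEOREM 5.1. *Let $\mathcal M$ be mixed, and suppose that a linear estimate satisfies*

$$\liminf_{n\to\infty} n^{2/(2+\theta)}R_n=0\quad\text{for every }\theta>\theta_*.$$

*Then for each $f$ in a dense $G_\delta$ subset of $\mathcal D$ there is a subsequence along which $|\hat f_n(x)|\to\infty$ almost surely, for $\tau$-almost every $x$.*

PROOF. Fix a large $k$, and take $\theta_k$ and $v^1,\dots,v^k$ from Proposition 2.1. Put $h=n^{-1/(2+\theta_k)}$, and let $n\to\infty$ along a sequence on which $R_n/h^2\to0$. Constants $C$ may depend on $k$, while $C_1$ and $C_2$ depend at most on $d$.

*Step 1: the action on a product.* Let $s$ be a real trigonometric polynomial with mean zero and $|s|\le1$, to be chosen depending on $k$ only. For $1\le a\le k$ take, all independent,

- $\omega_a$ uniform on $[0,h^{-v_1^a}]$;
- $\omega_a'$ uniform on $\prod_{l\ge2}[0,h^{-v_l^a}]$;
- $\vartheta_a$ and $\vartheta_a'$ uniform on $[0,2\pi]$.

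Writing $y=(y_1,y')$, put $\sigma_a(y)=s(\omega_ay_1+\vartheta_a)$ and $\sigma_a'(y)=s(\omega_a'\cdot y'+\vartheta_a')$. Let

$$Q=\prod_{a=1}^k(1+\sigma_a)\prod_{b=1}^k(1+\sigma_b')=\sum_{S,S'}\sigma_S\sigma'_{S'},$$

where $S,S'\subset\{1,\dots,k\}$, $\sigma_S=\prod_{a\in S}\sigma_a$, and $\sigma'_{S'}$ is defined likewise. Then $0\le Q\le4^k$ and $EQ(y)=1$. Let $Y$ be the sum of those terms for which $S\subset[1,c]$ and $S'\subset[c,k]$ for some $c\in\{1,\dots,k\}$. We claim that

$$E\|\delta_n(\chi Q)-Y\|_\tau^2\to0.\tag{5.1}$$

A term of $Y$ has frequencies at most $Ch^{-v_l^c}$ in each coordinate $l$, by the monotonicity in Proposition 2.1. Since $v^c\in A$, we have $\|\chi\sigma_S\sigma'_{S'}\|_{\mathcal M}\le C/h$. By (4.1), $\delta_n$ reproduces this term on $I$ with an error of norm at most $CR_n^{1/2}/h\to0$.

For any other term there are $a\in S$ and $b\in S'$ with $a>b$. The term is a combination, with bounded coefficients, of boundedly many exponentials $e_\xi$ with

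$$\xi=\Big(\sum_{c\in S}j_c\omega_c,\ \sum_{c\in S'}j_c'\omega_c'\Big).$$

The integers $j_c,j'_c$ are all nonzero, because $s$ has mean zero. Conditioning on everything except $\omega_a$ and $\omega_b'$, we see that $\xi$ has a density bounded by $h^{|v^a\vee v^b|}\le h^{\theta_k}$. Plancherel's theorem and (4.2) give

$$E\|\delta_n(\chi e_\xi)\|_\tau^2\le(2\pi)^dh^{\theta_k}\int\!\!\int_U\delta_n(x,y)^2\,dy\,\tau(dx)\le C(h^{\theta_k}+R_n/h^2)\to0.$$

This proves (5.1).

*Step 2: the truncated product is large.* For fixed $x$, the arguments of $s$ are independent and uniform modulo $2\pi$. So the law of $Y(x)$ depends on neither $x$ nor $n$. Put $V_c=\prod_{a\le c}(1+\sigma_a)$ and $V_c'=\prod_{b\ge c}(1+\sigma_b')$. For each pair $S,S'$ the admissible values of $c$ form an interval, whence

$$Y=\sum_{c=1}^kV_cV_c'-\sum_{c=2}^kV_{c-1}V_c'.$$

Consider first the law obtained when $s$ is replaced by the square wave, so that the $\sigma_a$ and $\sigma_b'$ are independent random signs. Then $Y$ is an integer multiple of $2^k$, and $Y=0$ if $\sigma_1=-1$. Also $Y=-2^k$ on each of the disjoint events

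$$\{\sigma_1=\dots=\sigma_{c-1}=1,\ \sigma_c=\sigma_{c-1}'=-1,\ \sigma_c'=\dots=\sigma_k'=1\},\qquad2\le c\le k,$$

and each has probability $2^{-k-2}$. Thus no value of $Y$ has probability above $1-p$, where $p=(k-1)2^{-k-2}$.

For a lattice variable with this property, the Kolmogorov–Rogozin inequality (Petrov (1975), Chapter III) states that a sum of $N$ independent copies takes any given value with probability at most an absolute constant times $(Np)^{-1/2}$. Take $N=\lceil2^k/\sqrt k\,\rceil$, so that $Np\ge\sqrt k/8$. The average $\bar Y$ of $N$ copies then vanishes with probability $O(k^{-1/4})$, and otherwise $|\bar Y|\ge2^k/N\ge\sqrt k/2$.

The Fejér means of the square wave have mean zero, are bounded by 1, and converge to it almost everywhere. Taking for $s$ one of sufficiently high degree, we obtain

$$P(|\bar Y(x)|\le\sqrt k/3)\le C_1k^{-1/4}.\tag{5.2}$$

*Step 3: a small function with a large image.* Let $Q_1,\dots,Q_N$ be independent copies of $Q$, and put

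$$g=k^{-1/4}\chi\,N^{-1}\sum_{j=1}^N Q_j.$$

Then $0\le g\le4^k$ and $E\int g\le6^dk^{-1/4}$. By (5.1), (5.2) and Fubini's theorem, for each large $n$ in our sequence there is a realization $g_n$ with

$$\int g_n+\tau\{x:|\delta_ng_n(x)|\le k^{1/4}/4\}\le C_2k^{-1/4}.\tag{5.3}$$

*Step 4: category.* For an integer $M\ge2$, let $O_M$ be the set of $f\in\mathcal D$ such that, for some $n\ge M$,

$$(P_f\times\tau)\{|\hat f_n(x)|>M\}>1-1/M.$$

This set is open, since the law of $n$ observations depends continuously on $f$ in total variation.

To see that it is dense, take a smooth $f_1\in\mathcal D$ and put $f=(1-\int g_n)f_1+g_n$. For large $k$ we have $f\in\mathcal D$ and $\|f-f_1\|_1\le2C_2k^{-1/4}$. Since $f\le\|f_1\|_\infty+4^k$, (4.2) gives

$$\int\operatorname{Var}_f\hat f_n(x)\,\tau(dx)\le C(1/n+R_n)\to0.$$

By (4.1), $\|\delta_nf_1-f_1\|_\tau\to0$. Therefore

$$\hat f_n(x)-\delta_ng_n(x)-\big(1-\textstyle\int g_n\big)f_1(x)\to0$$

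in $P_f\times\tau$ probability. Choose $k$ so large that $k^{1/4}/4>M+\|f_1\|_\infty+1$ and $C_2k^{-1/4}<1/(2M)$. Then (5.3) shows that $f\in O_M$ when $n$ is large. As $k$ can be arbitrarily large and smooth densities are dense in $\mathcal D$, the set $O_M$ is dense.

By Baire's theorem, $\bigcap O_M$ is a dense $G_\delta$. For $f$ in this set, take the sample sizes corresponding to $M=2,4,8,\dots$ and apply the Borel–Cantelli lemma under $P_f\times\tau$. ∎

We can now answer the question of the introduction.

THEOREM 5.2. *Let $\tau$ be uniform on $I$. Consider the following properties of a linear estimate:*

(A) *$E\hat f_n(x)\to f(x)$ at every $x\in I$, for every continuous density $f$;*

(B) *$\hat f_n(x)\to f(x)$ in probability at almost every $x\in I$, for every density $f$.*

*If $\mathcal M$ is not mixed, some linear estimate has (A), (B) and $R_n=O(n^{-2/(2+\theta_*)})$. If $\mathcal M$ is mixed, every linear estimate having (A) or (B) satisfies*

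$$\liminf_{n\to\infty} n^{2/(2+\theta)}R_n>0\quad\text{for some }\theta>\theta_*.$$

PROOF. If $\mathcal M$ is not mixed, then $\Lambda(\theta_*)=\Lambda(|\rho|)=1$ and Theorem 4.1(i) applies. If $\mathcal M$ is mixed and (B) holds, the conclusion follows from Theorem 5.1.

Suppose that $\mathcal M$ is mixed and (A) holds. Every continuous function vanishing off $U$ is a linear combination of two continuous densities. The uniform boundedness principle therefore gives $\sup_n\int_U|\delta_n(x,y)|\,dy<\infty$ for each $x\in I$. This supremum is at most some $\lambda$ on a set $J$ with $\tau(J)>0$. Apply Theorem 4.1(ii) to $\tau$ conditioned on $J$, with $\theta=\theta_k$ and $k>\lambda$. Conditioning multiplies the risk by at most $1/\tau(J)$. ∎

The argument for (A) works for any $\tau$, and so also for the risk at a single point.

REMARK 5.1. The configuration in Step 2 is modelled on the staircases used to disprove differentiation theorems for incomparable rectangles; see Stokolos (1988). Averaging independent copies to spread divergence over a large set is in the spirit of Stein (1961), and Riesz products are a standard tool for hyperbolic crosses. Those arguments concern specified or translation invariant operators. Here $\delta_n$ is arbitrary, and the required structure is deduced from the risk alone.

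**6. Nonlinear estimates under misspecification.** Linearity is essential in Theorem 5.2. One can clip a rate optimal estimate to within $1/\log n$ of a consistent kernel estimate; on $W$, the clipping interval misses $f(x)$ only with exponentially small probability. The function $\Lambda$ nevertheless constrains all estimates. Let $W(\varepsilon)$ be the class of continuous densities $f$ such that $\|f-g\|_\infty\le\varepsilon$ for some $g$ with $\|g\|_{\mathcal M}\le L$.

THEOREM 6.1. *Let $\theta>\theta_*$ be a continuity point of $\Lambda$, and let $\varepsilon=n^{-1/(2+\theta)}$. With the infimum taken over all estimates,*

$$\inf_{\tilde f}\sup_{f\in W(\varepsilon)}\big(E_f(\tilde f-f(0))^2\big)^{1/2}=(1+\Lambda(\theta)+o(1))\,\varepsilon.$$

PROOF. Take $\theta_*<\theta'<\theta$ and $\lambda>\Lambda(\theta')$, and use the estimate of Theorem 4.1(i) at order $\theta'$. On $W(\varepsilon)$ its standard deviation is $O(n^{-1/(2+\theta')})=o(\varepsilon)$, and its bias is at most $(1+\lambda)\varepsilon+o(\varepsilon)$. Letting $\theta'\uparrow\theta$ and $\lambda\downarrow\Lambda(\theta)$ gives the upper bound.

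Now let $0<\lambda<\Lambda(\theta)$. By continuity and Lemma 2.1 there is a certificate of some order $\theta'>\theta$ with $\nu(A)>\lambda$. Put $h=\varepsilon^\gamma$ with $\theta/\theta'<\gamma<1$. Then $\varepsilon/h\to0$ and $n\varepsilon^2h^{\theta'}\to0$.

Truncate $G_h$ at $\pm1$ and modify the result in a sufficiently small neighborhood of $0$. By Lemma 3.2(ii), this gives a continuous $H$ supported in $I$, with $|H|\le1$ and $H(0)=-1$, which equals $G_h$ outside a set of measure $Ch^{\theta'}$. The function $p=\varepsilon(G_h-H)$ satisfies

$$p(0)=(1+\nu(A))\varepsilon,\qquad\|p\|_\infty\le C\varepsilon,\qquad\int|p|=o(\varepsilon),\qquad\int p^2=o(1/n).$$

For large $n$, the functions $f_\pm=(1\mp\int p)f_0\pm p$ are densities. They lie within $\varepsilon$ of $(1\mp\int p)f_0\pm\varepsilon G_h$, whose norms are at most $L$ by Lemma 3.2(iii). Thus $f_\pm\in W(\varepsilon)$.

Their chi-square divergences from $f_0$ are at most $\int p^2/c_0=o(1/n)$. So the total variation distance between the laws of the two samples tends to 0, and for every estimate

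$$\max_\pm E_{f_\pm}|\tilde f-f_\pm(0)|\ge(1-o(1))\,\tfrac12|f_+(0)-f_-(0)|\ge(1+\lambda-o(1))\,\varepsilon.$$

Let $\lambda\uparrow\Lambda(\theta)$. ∎

For $\mathcal M=\{0,\dots,r\}^2$ and $\varepsilon=n^{-r/(2r+D)}$, where $D>1$ and $1/(D-1)$ is not an integer, the minimax error is therefore asymptotic to $2\lceil1/(D-1)\rceil\varepsilon$. It is an even integer multiple of the misspecification.

REMARK 6.1. Bounded departures from a model were studied for linear estimates by Sacks and Ylvisaker (1978). The comparison of linear estimates with two-point bounds on convex classes is due to Donoho and Liu (1991), and the proof above is an instance of that duality. Maran and Szepesvári (2026) relate the amplification of misspecification to Lebesgue constants for finite dimensional regression. The contribution here is the identification of the limiting constant with $\Lambda$, and its evaluation.

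A CONCLUDING REMARK. For dominating mixed smoothness with $d\ge3$, we have not found a closed form for $\Lambda_d(D)$ at fixed $D$; Proposition 2.2 gives its asymptotics as $D\downarrow1$ and the order of its logarithm for $2\le D\le d/2$. Nor have we treated fractional smoothness, or smoothness measured in $L^p$.
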